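\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Time-optimal relaxation to thermodynamic equilibrium:\\ sharp speed limits for feedback-controlled Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
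\maketitle

\begin{abstract}
We determine how much the relaxation of a metastable underdamped Langevin system can be accelerated by feedback forces that preserve the target Gibbs measure. The feedback may be nonlinear, time-dependent and arbitrarily strong. We prove a variational bound on the frequency of transitions that holds for all such forces at every temperature, and we show that at low temperature it is Kramers' rate. Hence (a) the linear minimum dissipation control of [Chen et al., J.~Math.~Phys.~{\bf 56}, 113302, 2015] asymptotically maximises the transition frequency, and (b) raising the simulation temperature lowers the maximum. We then solve the time-optimal control problem at low target temperature and large temperature separation, in every dimension $n\ge2$. If the two dominant wells have equilibrium weights $p$ and $1-p$, and $k$ is Kramers' relaxation rate, then the least time needed to contract the $L^2$ distance to equilibrium by a factor $\delta$ is asymptotic to
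\[
\frac1k\int_\delta^1\frac{dC}{C+p(1-p)(1-C)^2}\,.
\]
For wells of unequal depth, no feedback beats the linear one. For symmetric wells, every fixed accuracy is reached by time $2/k$, using switched magnetic fields that operate the barrier as a counterflow heat exchanger.
\end{abstract}

\section{Introduction}

Sampling a multimodal distribution with a Langevin equation is slow, because the dynamics rarely crosses the barriers between the modes. A common remedy is to change the drift while keeping the invariant measure. For the overdamped equation, a non-reversible drift can improve the prefactor of the barrier crossing rate \cite{LM}. For the underdamped equation one may add skew-symmetric terms \cite{DNP} or tune the friction matrix \cite{CKLP}, and the theory of lifts limits the gain to a square root of the overdamped relaxation time \cite{EL}. That limit is far from sharp for metastable systems, where the exponent of the rate is fixed by the barrier and the prefactor is at stake.

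A control version of this idea goes back to Chen, Georgiou and Pavon \cite{CGP}. The system is driven by noise at a high (``simulation'') temperature, and a feedback force restores the Gibbs measure at a lower (``target'') temperature. Breiten, Hartmann, Neureither and Sharma \cite{BHNS} selected one linear feedback by a minimum dissipation principle, computed its limits at large temperature separation, and optimised the temperature ratio for a class of Gaussian targets. They left two questions open: which ratio is best beyond the Gaussian case, and what can be gained from more general feedback laws?

Sharp results on the metastable regime concern one dynamics at a time. Kramers' formula \cite{Kramers,Langer} has been proved for the small eigenvalues \cite{HHS,BLM} and for the mean transition time \cite{LRS}. These proofs expand the coefficients at a saddle point, so they say nothing about a supremum over feedback laws whose size and length scales depend freely on the temperature. Breiten and Kunisch \cite{BK} accelerate the kinetic Fokker--Planck equation by deforming the potential, which does not preserve the Gibbs measure while the control acts.

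In this paper we answer both questions for multimodal targets at low temperature. Our main tool is an upper bound on the transition frequency in which the feedback does not appear (Theorem~\ref{thm:limit}). It interpolates between transition state theory and the Dirichlet principle. It implies that Kramers' rate is the value of a stochastic control problem, and that the minimum dissipation control attains it (Theorem~\ref{thm:kramers}). Crossing the barrier as often as possible is, however, not the same as relaxing as fast as possible, since a strong feedback can choose \emph{which} particles cross. We find the exact asymptotic gain from this freedom at large temperature separation (Theorem~\ref{thm:time}).

Two earlier works are closest in spirit. Pollak, Tucker and Berne \cite{PTB} bounded the rate of the uncontrolled equation from above by applying transition state theory to the system together with a harmonic heat bath. Wang and Lu \cite{WL} showed, mainly by numerical optimisation, that temporarily closing the edges of a reversible Markov chain can speed up its relaxation. On the technical side, we borrow the Gaussian copula that Mossel and Neeman \cite{MN} used to prove Borell's noise stability inequality, and the counterflow principle of heat transfer \cite{KL}.

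Section~\ref{sec:model} introduces the control problem and states two non-asymptotic speed limits. Section~\ref{sec:limits} contains the sharp asymptotic results. Examples follow in Section~\ref{sec:examples} and a discussion in Section~\ref{sec:discussion}. The longer proofs are collected in the appendices.

\section{Langevin dynamics under general feedback}\label{sec:model}

Let $V\colon\R^n\to\R$ be smooth and coercive, with $\min V=0$ and $Z=\int e^{-\beta V}dx<\infty$. We consider
\begin{equation}\label{sde}
dX_t=Y_t\,dt\,,\qquad dY_t=\bigl(\sigma u_t-\nabla V(X_t)-\gamma Y_t\bigr)dt+\sigma\,dW_t\,,\qquad 2\gamma=\bar\beta\sigma\sigma^\top,
\end{equation}
where $\gamma$ is a fixed symmetric positive definite matrix and $1/\bar\beta$ is the simulation temperature. The target is the probability measure $\mu\propto e^{-\beta H}dx\,dy$, with $H=\frac12|y|^2+V(x)$. We set
\[
\alpha=\beta/\bar\beta\,,\qquad \Gamma=\alpha\gamma\,,\qquad \sigma u_t=(1-\alpha)\gamma Y_t+w(t,X_t,Y_t)\,.
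\]
The minimum dissipation control of \cite{CGP,BHNS} is $w=0$. The generator of (\ref{sde}) is
\[
L=y\cdot\nabla_x+(w-\nabla V)\cdot\nabla_y-\Gamma y\cdot\nabla_y+\beta^{-1}\Gamma\colon\nabla_y^2\,.
\]

\begin{defn}
A feedback $w$ is \emph{admissible} if it is piecewise constant in $t$, with finitely many switches in bounded intervals, and if on each piece it is smooth in $(x,y)$ and satisfies, for some $C$,
\begin{equation}\label{adm}
\nabla_y\cdot w=\beta\,y\cdot w\,,\qquad |y\cdot w|\le C(1+H)\,.
\end{equation}
\end{defn}

The first condition is necessary for $\mu$ to be invariant. The second excludes explosions. None of our bounds depends on its constant or on the number of switches. For $w=My$, (\ref{adm}) says that $M$ is skew-symmetric, which gives the class studied in \cite{BHNS}. Under (\ref{adm}), the formal adjoint of $L$ in $L^2(\mu)$ is
\[
L^*=-y\cdot\nabla_x-(w-\nabla V)\cdot\nabla_y-\Gamma y\cdot\nabla_y+\beta^{-1}\Gamma\colon\nabla_y^2\,.
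\]

We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mu)$, and $\|\cdot\|_1$ for the norm of $L^1(\mu)$. A set $D\subset\R^n$ is identified with $D\times\R^n$. With $|z|_G^2=z^\top Gz$, let
\[
\cE(f)=\frac1\beta\int|\nabla_yf|_\Gamma^2\,d\mu\,,\qquad \cD(g)=\frac1\beta\int|\nabla_xg|^2_{\Gamma^{-1}}\,d\mu\,.
\]
The transition operators of (\ref{sde}) are denoted by $P_{s,t}$. They are finite products of semigroups. Given a final time $T$, we call $f_t=P_{T-t,T}f$ the evolution of $f$. Finally, we fix a smooth nonincreasing function $\eta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

\begin{lem}\label{lem:basic}
Let $w$ be admissible and $f$ bounded. Then $\mu$ is invariant. Between switches, $f_t$ is a smooth solution of $\partial_tf_t=Lf_t$, and $C_c^\infty$ is a core for the generator in $L^2(\mu)$. Moreover,
\begin{equation}\label{basic}
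\|f_t\|^2+2\int_0^t\cE(f_s)\,ds\le\|f\|^2\,,\qquad \la\psi,f_t-f\ra=\int_0^t\la L^*\psi,f_s\ra\,ds
\end{equation}
for every smooth $\psi$ with $\psi,\nabla_y\psi,L^*\psi\in L^1(\mu)$.
\end{lem}

\begin{proof}
We may assume that $w$ does not depend on time. Since $LH\le C(1+H)$, there is no explosion. The backward equation holds in the sense of distributions, as one sees by truncating the drift and passing to the bounded pointwise limit. H\"ormander's theorem gives smoothness. For $R\ge1$, the cutoffs $\eta_R=\eta(H/R)$ satisfy
\begin{equation}\label{cutoff}
|L^*\eta_R|+|w\cdot\nabla_y\eta_R|+|\nabla_y\eta_R|\le C\one_{\{H\ge R\}}\,.
\end{equation}
Testing the equation with $\eta_R\psi$ and letting $R\to\infty$ gives the identity in (\ref{basic}), first for continuous $f$. The choice $\psi=1$ gives invariance, and the identity extends to bounded $f$.

If $g\in L^2(\mu)$ is orthogonal to $(1-L)C_c^\infty$, then $g$ is smooth and $L^*g=g$. Testing with $\eta_R^2g$ yields
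\[
\|\eta_Rg\|^2+\cE(\eta_Rg)=\int g^2\bigl(\beta^{-1}|\nabla_y\eta_R|_\Gamma^2+\eta_R\,w\cdot\nabla_y\eta_R\bigr)d\mu\longrightarrow0\,.
\]
Hence $g=0$ and $C_c^\infty$ is a core. So $\la Lf,f\ra=-\cE(f)$ on the whole domain, which gives the energy inequality.
\end{proof}

\subsection{A stochastic control problem}

We measure the speed of (\ref{sde}) in two ways. Given disjoint open sets $A_0,B_0\subset\R^n$, let $N_T$ be the largest $m$ for which there are times $s_1<t_1<\dots<s_m<t_m$ in $[0,T]$ with $X_{s_i}\in A_0$ and $X_{t_i}\in B_0$. The \emph{transition frequency} is
\[
F(w)=\limsup_{T\to\infty}\frac{\bE[N_T]}{T}\,,
\]
where, here and below, the process is started from $\mu$. Next, let $d_w(t)$ be the norm of $P_{0,t}$ on the functions in $L^2(\mu)$ with mean zero. By duality, this is the worst-case factor by which the $L^2$ distance of a density from equilibrium has contracted at time $t$. It is nonincreasing in $t$. We define the \emph{decay rate} and, for $0<\delta<1$, the \emph{minimal relaxation time} by
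\[
r(w)=\limsup_{t\to\infty}\frac{-\log d_w(t)}{t}\,,\qquad t_\delta^*=\inf\{t\colon d_w(t)\le\delta\text{ for some admissible }w\}\,.
\]
The strength of a feedback will be measured by its local entropy production rate
\[
R(w)=\frac\beta4\,\sup_{t,x}\int|w(t,x,y)|^2_{\Gamma^{-1}}\,\kappa(dy)\,,\qquad \kappa=\mathcal N(0,\beta^{-1}I_n)\,.
\]
Replacing the supremum by an average over $x$ gives the functional minimised in \cite{BHNS}. We impose no bound on $R(w)$ unless we say so.

\subsection{Speed limits}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $I=\varphi\circ\Phi^{-1}$, a concave function on $[0,1]$. Let $\theta\colon\R^n\to[0,1]$ be smooth with compactly supported gradient, and let $h\colon\R^n\to\R^n$ be bounded and measurable. With the convention $0/0=0$, define
\begin{equation}\label{K}
\cK(\theta,h)=\frac1{\sqrt{2\pi\beta}}\int\Bigl(|\nabla\theta-h|^2+\frac{|h|^4_{\Gamma^{-1}}}{4\beta I(\theta)^2}\Bigr)^{1/2}d\mu\,.
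\end{equation}
This is an integral over positions only.

\begin{thm}[Speed limit]\label{thm:limit}
For every admissible $w$, every Borel set $D\subset\R^n$ and all $s\le t$,
\begin{equation}\label{limit1}
\bP(X_s\in D,\ X_t\notin D)\le(t-s)\,\cK(\theta,h)+2\|\theta-\one_D\|_1\,.
\end{equation}
If $\theta=1$ on $A_0$ and $\theta=0$ on $B_0$, then $\bE[N_T]\le T\cK(\theta,h)+1$, and so $F(w)\le\cK(\theta,h)$.
\end{thm}

For $h=0$, the coarea formula identifies $\cK$ with the transition state theory flux through the level sets of $\theta$. For $h=\nabla\theta$ one finds $\cK=\cD(g)$ with $g=\Phi(\Phi^{-1}(\theta)/\sqrt2)$, the Dirichlet form of the overdamped equation. At fixed friction neither choice is sharp, but we will see that an intermediate one is.

The second speed limit is simpler and involves only the overdamped form. Its first part is an inequality of Donsker--Varadhan type; for a related comparison without feedback see \cite{HP}.

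\begin{prop}\label{prop:od}
Let $w$ be admissible, let $g(x)$ be smooth with compactly supported gradient, and let $f$ be bounded with $\inf f>0$. Then
\begin{equation}\label{log}
\int g^2\log\frac{P_{0,t}f}{f}\,d\mu\ge-t\,\cD(g)\,.
\end{equation}
If $k_{\rm od}=\inf_g\cD(g)/{\rm Var}_\mu(g)$ denotes the overdamped spectral gap, then
\begin{equation}\label{cayley}
d_w(t)\ge\frac{2-k_{\rm od}t}{2+k_{\rm od}t}\,.
\end{equation}
\end{prop}

Both results are proved in Appendix~\ref{app:limit}. At fixed target temperature, $k_{\rm od}$ is proportional to $1/\alpha$. So by (\ref{cayley}), relaxation takes a time at least proportional to the simulation temperature, whatever the feedback.

\section{Low temperature and large temperature separation limits}\label{sec:limits}

We now let $\beta\to\infty$ with $V$ and $\gamma$ fixed. The ratio $\alpha$ and the feedback $w$ may depend on $\beta$.

\begin{ass}\label{ass}
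$V$ is a Morse function with $\nabla^2V\ge-C$. Outside a compact set, $|\nabla V|\ge1/C$, $|\nabla^2V|\le C|\nabla V|^2$ and $V\ge|x|/C$. There are a level $v$ and two components $A\ne B$ of $\{V<v\}$ such that:
\begin{enumerate}
\item[(a)] $V$ has a unique minimiser $a$ in $A$ and a unique minimiser $b$ in $B$, and $V(b)=0$;
\item[(b)] $S=\bar A\cap\bar B$ is nonempty, and $\bar A$ meets the closure of no third component;
\item[(c)] with $E=v-V(a)$, every local minimum $m\ne a,b$ is joined to a strictly lower point by a path on which $V<V(m)+E$.
\end{enumerate}
\end{ass}

Conditions (a)--(c) say that there is a single slowest transition. They hold for generic Morse potentials with two or more minima, and for symmetric double wells. The set $S$ consists of finitely many saddles of index one. We fix $v_0\in(V(a),v)$ and count transitions from $A_0=A\cap\{V<v_0\}$ to $B_0=B\cap\{V<v_0\}$. Let
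\[
p=\lim_{\beta\to\infty}\mu(A)\in[0,1)\,,\qquad q=1-p\,.
\]
Then $p=0$ if $V(a)>0$, and otherwise $(p/q)^2=\det\nabla^2V(b)/\det\nabla^2V(a)$.

For $s\in S$ let $K_s=\nabla^2V(s)$, and let $\omega_s>0$ be the unique number for which $\omega_s^2+\omega_s\Gamma+K_s$ is positive semidefinite and singular. The Kramers--Langer flux and relaxation rate are
\begin{equation}\label{kramers}
\nu=\sum_{s\in S}\nu_s\,,\qquad \nu_s=\frac{\omega_s}{2\pi}\,\frac{(2\pi/\beta)^{n/2}e^{-\beta v}}{Z\sqrt{|\det K_s|}}\,,\qquad k=\frac{\nu}{\mu(A)\mu(A^c)}\,.
\end{equation}

\subsection*{Arbitrary temperature ratio}

\begin{thm}[Kramers' rate is optimal]\label{thm:kramers}
Let Assumption~\ref{ass} hold and $\beta\to\infty$.
\begin{enumerate}
\item[(i)] For any $\alpha=\alpha(\beta)>0$, we have $\sup_wF(w)\le(1+o(1))\,\nu$. The supremum is over all admissible $w$.
\item[(ii)] If $\alpha^{-1}+R(w)\le e^{o(\beta)}$, then $d_w(t)\ge(1-o(1))\,e^{-(1+o(1))kt}$, uniformly in $t\ge0$. In particular, $r(w)\le(1+o(1))\,k$.
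\item[(iii)] If $\alpha$ is bounded away from zero, then $w=0$ attains both bounds: $F(0)/\nu\to1$, $r(0)/k\to1$, and $d_0(\tau/k)\to e^{-\tau}$ for all $\tau>0$.
\end{enumerate}
\end{thm}

For fixed $\alpha$, part (iii) is a form of the known Eyring--Kramers law \cite{HHS,BLM,LRS}. We obtain it as the simplest case of a lemma needed for Theorem~\ref{thm:time}. The new statements are (i) and (ii), which are proved in Appendix~\ref{app:upper}.

\subsection*{Large temperature separation}

Under $w=0$, a particle that has crossed the barrier is mixed into its new well, and it is as likely to cross back as any other particle there. This is why the relaxation is exponential. A strong magnetic field preserves $\mu$ and holds particles in place. It can therefore split each well into cells and connect one pair of cells at a time through the saddle. If the cells of the two wells pass each other in opposite directions, the density difference across the barrier is spent more efficiently than under complete mixing. This suggests the time scale of a counterflow heat exchanger with heat capacities $p$ and $q$ \cite{KL}, which in our variables reads
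\begin{equation}\label{tau}
\tau_p(\delta)=\int_\delta^1\frac{dC}{C+pq(1-C)^2}=
\begin{cases}\dfrac1{q-p}\log\dfrac{q+p\delta}{p+q\delta}\,,&p\ne\frac12\,,\\[3mm] 2\,\dfrac{1-\delta}{1+\delta}\,,&p=\frac12\,.\end{cases}
\end{equation}
Our second main result is that this time can be achieved and cannot be beaten.

\begin{thm}[Minimal relaxation time]\label{thm:time}
Let Assumption~\ref{ass} hold, and let $n\ge2$ or $p=0$. If $\beta\to\infty$ and $\alpha\to\infty$, at any relative speed, then
\[
k\,t_\delta^*\longrightarrow\tau_p(\delta)\qquad\text{for every }\delta\in(0,1)\,.
\]
For $p=0$ the limit is attained by $w=0$. For $p>0$ it is attained by feedback laws $w=M(t,x)y$ with skew-symmetric $M$. If $\alpha$ is merely bounded away from zero, then all limit points of $k\,t_\delta^*$ lie in $[1-\delta,\tau_p(\delta)]$.
\end{thm}

The proof is in Appendix~\ref{app:time}. The theorem covers both scalings of \cite{BHNS}. At fixed simulation temperature, $\alpha=\beta/\bar\beta$ tends to infinity with $\beta$. One may also let $\alpha\to\infty$ at fixed target temperature, and then let $\beta\to\infty$.

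\section{Examples}\label{sec:examples}

\subsection{Optimal temperature ratio}

By its definition, $\omega_s$ is continuous and strictly decreasing in $\alpha\ge0$. Let $k_0$ be the value of $k$ at $\alpha=0$, which is the transition state theory rate. Then $k/k_0$ is a strictly decreasing function of $\alpha$ alone. Theorem~\ref{thm:kramers} gives
\[
\sup\bigl\{r(w)\colon\ \alpha>0,\ w\text{ admissible},\ \alpha^{-1}+R(w)\le e^{\sqrt\beta}\bigr\}=(1+o(1))\,k_0\,,
\]
and every family that attains this value has $\alpha\to0$. At low target temperature, the best simulation temperature is thus far \emph{below} the target temperature. Within this class of feedback laws, every fixed ratio $\alpha>1$ gives a strictly smaller rate than the uncontrolled equation at the target temperature. The speed-up observed in \cite[Section 4.2]{BHNS}, at $\beta=5$ and small friction, therefore cannot persist in the decay rate or the transition frequency as $\beta\to\infty$ with $\gamma$ fixed.

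\subsection{A bistable system}

Up to notation, the bistable potential of \cite{BHNS} is
\[
V(x)=\frac12(x_1^2-1)^2+\frac c2\sum_{i=2}^n(x_i-x_1)^2\,,\qquad c>0\,,\quad n\ge2\,.
\]
It satisfies Assumption~\ref{ass} with $S=\{0\}$ and $v=p=\frac12$. The Hessian determinant is $4c^{n-1}$ at the minima and $-2c^{n-1}$ at the saddle, so
\[
k=(1+o(1))\frac{\sqrt2}{\pi}\,\omega\,e^{-\beta/2}\,.
\]
As $\alpha\to\infty$, the product $\alpha\omega$ tends to the modulus of the negative eigenvalue of $\gamma^{-1}\nabla^2V(0)$. In this limit the linear control reaches accuracy $\delta=0.01$ at time $4.61/k$, and the optimal control at time $1.96/k$. For $\delta=10^{-6}$ the times are $13.8/k$ and $2.00/k$. If a small fixed multiple of $x_1$ is added to $V$, then $p=0$ and the gain disappears as $\beta\to\infty$.

\section{Discussion}\label{sec:discussion}

The minimum dissipation control was selected in \cite{CGP,BHNS} by a thermodynamic criterion. We have shown that at low temperature it is also the fastest, in three senses. It maximises the transition frequency among all admissible feedback laws. It maximises the decay rate among those with subexponential local entropy production. At large temperature separation, and for generic potentials, it minimises the relaxation time among all admissible feedback laws.

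The exception occurs when the two dominant wells have equal depth. Then $\tau_p(\delta)<\log(1/\delta)$, and $\tau_p(\delta)$ stays bounded as $\delta\to0$. By Theorem~\ref{thm:kramers}(ii), any such gain requires exponentially large local entropy production. The optimal control should therefore be seen as marking the limit of what feedback can do, and not as a practical sampler.

We have not determined the minimal relaxation time at bounded temperature ratio, where Theorem~\ref{thm:time} gives only bounds. Nor do we claim that the upper bounds of Theorem~\ref{thm:kramers} are attained when $\alpha\to0$ rapidly.

\appendix

\section{Proof of the speed limits}\label{app:limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $G_1,G_2$ be standard normal variables with correlation $1/\sqrt2$, and put
\[
\Lambda(\theta,f)=\bP\bigl(G_1\le\Phi^{-1}(\theta),\,G_2\le\Phi^{-1}(f)\bigr)\,,\qquad \cJ(f)=\int\Lambda(\theta(x),f(x,y))\,d\mu\,.
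\]
The function $\Lambda\colon[0,1]^2\to[0,1]$ is $1$-Lipschitz in each variable, with $\Lambda(0,f)=0$ and $\Lambda(1,f)=f$. We claim that, for $0\le f\le1$,
\begin{equation}\label{mono}
\cJ(f_t)\ge\cJ(f)-t\,\cK(\theta,h)\,.
\end{equation}
It suffices to treat a time interval without switches. Replace $f,\theta,h$ by $\eps+(1-2\eps)f$, $\eps+(1-2\eps)\theta$ and $(1-2\eps)h$. This does not increase $\cK$, since $I$ is concave. We may therefore assume that $f$ and $\theta$ are bounded away from $0$ and $1$.

Write $\xi=\Phi^{-1}(\theta)$, $z=\Phi^{-1}(f_t)$ and $\zeta=\sqrt2z-\xi$. Then $\partial_\theta\Lambda=\Phi(\zeta)$ and $\partial_f\Lambda=\Phi(\sqrt2\xi-z)$. The identity $\varphi(\sqrt2\xi-z)\varphi(z)=\varphi(\xi)\varphi(\zeta)$ gives
\[
-\partial_f^2\Lambda\;|\nabla_yf_t|_\Gamma^2=\tfrac12I(\theta)\varphi(\zeta)|\nabla_y\zeta|_\Gamma^2\,.
\]
Set $\chi=|h|^2_{\Gamma^{-1}}/(2\beta I(\theta))$. By the chain rule and Young's inequality,
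\begin{align*}
(\partial_t-L)\Lambda(\theta,f_t)&=-\Phi(\zeta)\,y\cdot\nabla\theta+\frac{1}{2\beta}I(\theta)\varphi(\zeta)|\nabla_y\zeta|_\Gamma^2\\
&\ge-\Phi(\zeta)\,y\cdot\nabla\theta+\beta^{-1}h\cdot\nabla_y\Phi(\zeta)-\chi\,\varphi(\zeta)\,.
\end{align*}
We integrate against $\eta_R\,d\mu\,dt$, integrate the middle term by parts in $y$, and let $R\to\infty$. By (\ref{cutoff}) the term $L\Lambda$, and with it the feedback, drops out:
\[
\cJ(f)-\cJ(f_t)\le\int_0^t\!\!\int\bigl(\Phi(\zeta)\,y\cdot(\nabla\theta-h)+\chi\,\varphi(\zeta)\bigr)\,d\mu\,ds\,.
\]
For real numbers $c,\zeta$ and a standard normal variable $G$,
\[
c\,\Phi(\zeta)+\chi\,\varphi(\zeta)=\bE\bigl[(c+\chi G)\one_{\{G>-\zeta\}}\bigr]\le\bE(c+\chi G)_+\,.
\]
The right-hand side no longer depends on $\zeta$. For fixed $x$, the variable $c=y\cdot(\nabla\theta-h)$ is centred normal under $\kappa$. So the velocity integral is at most $(2\pi)^{-1/2}(\beta^{-1}|\nabla\theta-h|^2+\chi^2)^{1/2}$, which proves (\ref{mono}).

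Since $|\cJ(f)-\int_Df\,d\mu|\le\|\theta-\one_D\|_1$, the choice $f=\one_D$ gives (\ref{limit1}).

To count transitions, observe the process at the times $t_i=iT/m$, $0\le i\le m$. Define functions backwards in $i$, starting from $g^m=1$. Let $f^i$ equal $1$ on $A_0$, $0$ on $B_0$ and $g^i$ elsewhere, and let $g^{i-1}=P_{t_{i-1},t_i}f^i$. Then $1-g^i$ is the conditional probability that there is an observed visit to $A_0\cup B_0$ after $t_i$ and that the first one is to $B_0$. Count each observed transition at its last visit to $A_0$. Their expected number is
\[
\sum_{i<m}\int_{A_0}(1-g^i)\,d\mu=\sum_{i<m}\bigl(\cJ(f^i)-\cJ(g^i)\bigr)\le T\cK+\cJ(f^0)-\cJ(f^m)\le T\cK+1\,,
\]
by (\ref{mono}). As $A_0$ and $B_0$ are open, the observed number increases to $N_T$ along dyadic grids.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:od}]
We have
\begin{align*}
(\partial_t-L)(g^2\log f_t)&=-\log f_t\;y\cdot\nabla g^2+\beta^{-1}g^2|\nabla_y\log f_t|_\Gamma^2\\
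&\ge\nabla g^2\cdot(\beta^{-1}\nabla_y-y)\log f_t-\beta^{-1}|\nabla g|^2_{\Gamma^{-1}}\,.
\end{align*}
We integrate as before. The first term in the last line contributes zero, and (\ref{log}) follows.

For (\ref{cayley}), let $g$ have mean zero and norm one, and put $C=\la g,g_t\ra$. By (\ref{basic}) and the Cauchy--Schwarz inequality,
\[
1-C=\frac1\beta\int_0^t\!\!\int\nabla g\cdot\nabla_yg_s\,d\mu\,ds\le\Bigl(t\,\cD(g)\,\frac{1-\|g_t\|^2}2\Bigr)^{1/2}\le\Bigl(t\,\cD(g)\,\frac{1-C^2}2\Bigr)^{1/2}.
\]
Hence $d_w(t)\ge C\ge(2-t\cD(g))/(2+t\cD(g))$. Now optimise over $g$.
\end{proof}

\section{Proof of Theorem~\ref{thm:kramers}: upper bounds}\label{app:upper}

From now on, $c$ and $C$ denote positive constants that do not depend on $\beta$, $\alpha$ or $w$. We write $\Pi f=\int f\,d\kappa$ for the velocity average and $f^\perp=f-\Pi f$. By the Gaussian Poincar\'e inequality, $\cE(f)\ge c\alpha\|f^\perp\|^2$.

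\subsection{Trial functions}

Fix $s\in S$, take it as the origin, and drop the index $s$. Let $e$ be a unit vector with $(\omega^2+\omega\Gamma+K)e=0$, and put $\gamma_e=e\cdot\Gamma e$. Then $\omega^2+\omega\gamma_e=-e\cdot Ke\le C$. Testing semidefiniteness on the negative eigenvector of $K$ gives $\omega^2+\alpha\omega\ge c$. Hence $-e\cdot Ke\ge c$, and
\begin{equation}\label{orders}
\omega\asymp\frac1{1+\alpha}\,,\qquad \nu\asymp\frac{e^{-\beta v}}{1+\alpha}\,,\qquad k\asymp\frac{e^{-\beta E}}{1+\alpha}\,.
\end{equation}
We orient $e$ so that it points into $A$, and define
\[
\lambda=\sqrt{2\omega/\gamma_e}\,,\qquad \ell=\frac{-Ke}{\sqrt{\omega^2+\omega\gamma_e}}\,,\qquad \tilde\ell=\lambda(\omega+\Gamma)e=\sqrt{2+\lambda^2}\;\ell\,.
\]
Since $\ell\cdot K^{-1}\ell=-1$,
\begin{equation}\label{det}
\det(K+t\ell\ell^\top)=(t-1)|\det K|\,.
\end{equation}
So $K+t\ell\ell^\top$ is semidefinite with kernel $\R e$ for $t=1$, and positive definite for $t>1$. As $\ell$ is bounded, compactness makes this uniform in $\alpha$ for each $t>1$. In particular, on a small ball $B_\varrho(s)$,
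\begin{equation}\label{cone}
V-v\ge c|x|^2-(\ell\cdot x)^2\,.
\end{equation}
In this ball the hyperplane $\ell\cdot x=0$ therefore separates $A$, where $\ell\cdot x>0$, from $B$.

We will glue local functions as follows. Let $U_0=\bigcup_sB_{\varrho/2}(s)$, and let $\chi_s\in C_c^\infty(B_\varrho(s);[0,1])$ equal $1$ on $B_{\varrho/2}(s)$. By Assumption~\ref{ass}(b), the sets $\bar A\setminus U_0$ and $\{V\le v\}\setminus(\bar A\cup U_0)$ are compact and disjoint. Choose $\chi_0\in C_c^\infty(\R^n;[0,1])$ equal to $1$ near the first and to $0$ near the second. For $c_0>0$ small, $\chi_0$ is locally constant on $\{V<v+c_0\}\setminus U_0$. On the part of this set in $B_\varrho(s)$, (\ref{cone}) gives $|\ell\cdot x|\ge c\varrho$ and $\chi_0=\one_{\{\ell\cdot x>0\}}$. The \emph{gluing} of functions $\theta_s$ is
\[
\sum_s\chi_s\theta_s+\Bigl(1-\sum_s\chi_s\Bigr)\chi_0\,.
\]

\begin{lem}\label{lem:trial}
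For any $\alpha=\alpha(\beta)$ there are functions $\theta,\vartheta\in C_c^\infty(\R^n;[0,1])$, equal to $\one_A$ on $\{V<v-o(1)\}$, and a bounded field $h$, such that
\[
\cK(\theta,h)\le(1+o(1))\,\nu\,,\qquad \beta^{-1}\|\nabla\vartheta\|^2\le Ce^{-\beta v}\,.
\]
If $\alpha\to\infty$, then also $\cD(\vartheta)\le(1+o(1))\,\nu$.
\end{lem}

\begin{proof}
Fix $M\ge1$. Let $\Theta(\xi)=\Phi(\xi)\eta(1-M-\xi)^2$ for $\xi\le0$, and $\Theta(\xi)=1-\Theta(-\xi)$ for $\xi\ge0$. This function is monotone, equals $\Phi$ on $[-M,M]$, and equals $0$ or $1$ for $|\xi|\ge M+1$. Put $\tilde\varphi=\max\{\Theta',\Theta'^2/I(\Theta)\}$. Then $\tilde\varphi=\varphi$ on $[-M,M]$. Since $I(t)\ge c\min\{t,1-t\}$, we have $\tilde\varphi\le C(1+|\xi|)\varphi\le Ce^{-3\xi^2/8}$ everywhere, with $C$ independent of $M$.

Let $\theta$ be the gluing of the functions $\Theta(\xi)$, where $\xi=\sqrt\beta\,\tilde\ell\cdot x$. By (\ref{cone}), $\theta=\one_A$ on $\{V<v-(M+1)^2/\beta\}$. On $B_{\varrho/2}(s)$ choose $h=\sqrt\beta\,\lambda\Theta'(\xi)\Gamma e$. Then $\nabla\theta-h=\sqrt\beta\,\lambda\omega\Theta'(\xi)e$ and $|h|^2_{\Gamma^{-1}}=2\beta\omega\Theta'(\xi)^2$. So this ball contributes at most
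\begin{equation}\label{ball}
\frac{\omega\sqrt{1+\lambda^2}}{\sqrt{2\pi}}\int_{B_{\varrho/2}(s)}\tilde\varphi(\xi)\,d\mu
\end{equation}
to $\cK$. By (\ref{det}),
\[
\int_{\R^n}\varphi(\xi)\,e^{-\beta x\cdot Kx/2}dx=\frac{(2\pi/\beta)^{n/2}}{\sqrt{2\pi(1+\lambda^2)|\det K|}}\,.
\]
Thus (\ref{ball}) becomes exactly $\nu_s$ if we replace $\tilde\varphi$ by $\varphi$, the potential by its quadratic approximation, and the ball by $\R^n$. For $|\xi|>M$ we use $\tilde\varphi\le Ce^{-M^2/16}e^{-5\xi^2/16}$. The matrix $K+\frac58\tilde\ell\tilde\ell^\top\ge K+\frac54\ell\ell^\top$ is uniformly positive definite, and its determinant is at least $\frac14(1+\lambda^2)|\det K|$. The Taylor remainder of $V$ is at most $C\varrho|x|^2$, so it changes these Gaussian integrals by a factor $1+O(\varrho)$. Hence (\ref{ball}) is at most $(1+C\varrho+Ce^{-M^2/16})\nu_s$.

Outside $U_0$, and for large $\beta$, the gradient of $\theta$ is supported in a fixed compact subset of $\{V\ge v+c_0\}$. If $\alpha\le1$ we take $h=0$ there and use $\int|\nabla\theta|dx\le C$. If $\alpha>1$ we take $h=\nabla\theta$. In that case $|\nabla^2\theta|\le C\beta$, so Taylor's formula and $0\le\theta\le1$ give $|\nabla\theta|^2\le C\beta\min\{\theta,1-\theta\}\le C\beta I(\theta)$. Here $C$ may depend on $M$ and $\varrho$. In both cases the contribution to $\cK$ is at most $C(1+\alpha)^{-1}Z^{-1}e^{-\beta(v+c_0)}=o(\nu)$.

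Let $\vartheta$ be the gluing of the functions $\Theta(\sqrt\beta\,\ell\cdot x)$. The same argument, with (\ref{det}) for $t=2$, gives
\[
\int_{B_{\varrho/2}(s)}\Theta'(\sqrt\beta\,\ell\cdot x)^2\,d\mu\le(1+C\varrho+Ce^{-M^2/16})\,\nu_s/\omega\,,
\]
and the region outside $U_0$ is again negligible. The bounds for $\vartheta$ follow from $|\ell|\le C$ and
\[
|\ell|^2_{\Gamma^{-1}}=\omega\,\frac{\gamma_e+2\omega+\omega^2|e|^2_{\Gamma^{-1}}}{\gamma_e+\omega}=\omega\,(1+O(\alpha^{-2}))\qquad(\alpha\to\infty)\,.
\]
Finally, let $M\to\infty$ and $\varrho\to0$ sufficiently slowly.
\end{proof}

Theorem~\ref{thm:limit} and Lemma~\ref{lem:trial} prove Theorem~\ref{thm:kramers}(i). We also note that
\begin{equation}\label{L1}
\|\theta-\one_A\|_1+\|\vartheta-\one_A\|_1\le e^{-\beta v+o(\beta)}=\mu(A)\,e^{-\beta E+o(\beta)}\,.
\end{equation}

\subsection{Relaxation inside the wells}

Let $\cL=-\beta^{-1}\Delta_x+\nabla V\cdot\nabla_x$, a nonnegative self-adjoint operator on functions of $x$. We use the following result \cite[Section 2 and Theorem 2.8]{Michel}. Under our growth conditions and for large $\beta$, the spectrum of $\cL$ in some fixed interval $[0,c]$ consists of one eigenvalue for each local minimum $m$. One of them is zero. The others are of order $e^{-\beta E_m}$, where the depth $E_m$ is at most the height that must be climbed from $m$ to reach a strictly lower point. By Assumption~\ref{ass}(c), there is thus $\eps\in(0,E/2)$ such that the spectrum below $\lambda_*=e^{-\beta(E-2\eps)}$ consists of at most two eigenvalues, counted with multiplicity. Put
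\[
t_1=(1+\alpha)e^{\beta(E-\eps)}\,,\qquad \hat\chi=\frac{\one_A-\mu(A)}{\sqrt{\mu(A)\mu(A^c)}}\,.
\]
Then $kt_1\asymp e^{-\beta\eps}$. By (\ref{limit1}) and (\ref{L1}), every $P=P_{s,s+t}$ satisfies
\begin{equation}\label{corr}
1-\la\hat\chi,P\hat\chi\ra\le(1+o(1))\,k\max\{t,t_1\}\,,
\end{equation}
uniformly in $s,t$ and $w$. Since $P$ is a contraction, it follows that
\begin{equation}\label{almost}
\|P\hat\chi-\hat\chi\|,\ \|P^*\hat\chi-\hat\chi\|\le2\sqrt{k\max\{t,t_1\}}\,.
\end{equation}

\begin{lem}\label{lem:local}
If $\alpha^{-1}+R(w)\le e^{o(\beta)}$, then $\|P_{s,s+t_1}f\|=o(1)\|f\|$, uniformly in $s$ and in $f\perp1,\hat\chi$.
\end{lem}

\begin{proof}
We use the modified norm of Dolbeault, Mouhot and Schmeiser \cite{DMS}. Let $\mathcal Tu=y\cdot\nabla u$, so that $\mathcal T^*\mathcal T=\cL$. Given $f$, let $u=(1+\cL)^{-1}\Pi f$ and
\[
\mathfrak b(f,g)=\la\mathcal Tu,g\ra\,,\qquad D(f)=\la\cL u,\Pi f\ra=\|\mathcal Tu\|^2+\|\cL u\|^2\,.
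\]
Both forms are bounded, and $|\mathfrak b(f,f)|\le\frac12\|f\|^2$. Let $f\in C_c^\infty$. By (\ref{adm}), $\Pi Lf=-\mathcal T^*f^\perp$. Hence
\[
\mathfrak b(Lf,f)=-\la\mathcal T(1+\mathcal T^*\mathcal T)^{-1}\mathcal T^*f^\perp,f^\perp\ra\ge-\|f^\perp\|^2\,.
\]
Testing (\ref{adm}) with truncations of the coordinates $y_i$ gives $\Pi w=0$. Therefore
\[
\mathfrak b(f,Lf)=\la L^*\mathcal Tu,f\ra=D(f)-\bigl\la(yy^\top-\beta^{-1}I_n)\colon\nabla^2u+(\Gamma y+w)\cdot\nabla u,\,f^\perp\bigr\ra\,.
\]
Bochner's formula and $\nabla^2V\ge-C$ give $\beta^{-2}\|\nabla^2u\|^2\le CD(f)$. So the last bracket is at most $C\sqrt{(1+\alpha^2+\alpha R(w))D(f)}\,\|f^\perp\|$ in modulus. Choose $\epsilon_1=c\alpha/(1+\alpha^2+\alpha R(w))$ with $c$ small, and let $\cH(f)=\|f\|^2-\epsilon_1\mathfrak b(f,f)\asymp\|f\|^2$. Using $\cE(f)\ge c\alpha\|f^\perp\|^2$ and Young's inequality, we get
\[
\frac d{dt}\cH(f_t)\le-\frac{\epsilon_1}2\bigl(D(f_t)+\|f_t^\perp\|^2\bigr)\,.
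\]
By Lemma~\ref{lem:basic} this holds on the domain of the generator, and in integrated form for all $f\in L^2(\mu)$.

After centring and normalising, $\vartheta$ is within $o(1)$ of $\hat\chi$ and has Rayleigh quotient $O(e^{-\beta E})=o(\lambda_*)$. So $\cL$ has exactly one nonzero eigenvalue below $\lambda_*$, with a unit eigenfunction $\psi_1=\hat\chi+o(1)$. For $f$ with mean zero, the spectral theorem gives
\[
D(f)+\|f^\perp\|^2\ge\tfrac12\lambda_*\bigl(\|f\|^2-\la f,\psi_1\ra^2\bigr)\,.
\]
If $\|f\|=1$ and $f\perp1,\hat\chi$, then $\la f_t,\psi_1\ra=o(1)$ for $t\le t_1$, by (\ref{almost}). Thus $\frac d{dt}\cH\le-c\epsilon_1\lambda_*(\cH-o(1))$. The claim follows because $\epsilon_1\lambda_*t_1\ge e^{\beta\eps-o(\beta)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kramers}(ii)]
Write the evolution of $\hat\chi$ as $a_t\hat\chi+g_t$ with $g_t\perp1,\hat\chi$, and let $\delta_1=2\sqrt{kt_1}$. By (\ref{corr}), (\ref{almost}) and Lemma~\ref{lem:local}, as long as $a_t\ge0$,
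\[
a_{t+t_1}\ge(1-\delta_1^2)a_t-\delta_1\|g_t\|\,,\qquad \|g_{t+t_1}\|\le\delta_1a_t+\tfrac14\|g_t\|\,.
\]
By induction, $\|g_t\|\le2\delta_1a_t$ at all multiples of $t_1$. Let $m=\lfloor\beta\rfloor$, so that $mkt_1\to0$. Using (\ref{corr}) and (\ref{almost}) on an interval of length $mt_1$, we obtain at these times
\[
a_{t+mt_1}\ge\bigl(1-(1+o(1))mkt_1-8\sqrt m\,kt_1\bigr)a_t\ge e^{-(1+o(1))mkt_1}a_t\,.
\]
This proves the bound at multiples of $mt_1$. It extends to all $t$ because $d_w$ is nonincreasing.
\end{proof}

\section{The flux through the barrier}\label{app:flux}

In this appendix $\alpha\ge\alpha_0>0$, and constants may depend on $\alpha_0$. Then $\lambda\asymp\omega\asymp1/\alpha$. The radius $\varrho$ is fixed and may be taken as small as we like. All claims concern limits, so we may pass to a subsequence along which the vector $e$ converges, at each saddle, to some $e_\infty$. Put $M=\beta^{1/20}$. In coordinates centred at $s$, define the convex sets
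\[
U_s^\pm=\bigl\{x\colon\ |x-(x\cdot e)e|<c_1|x\cdot e|\,,\ \ c_1M/\sqrt\beta<\pm x\cdot e<c_1\bigr\}\,.
\]
For $c_1$ small they lie in $B_{\varrho/2}(s)$, and $V\le v-cM^2/\beta$ on them. A \emph{corridor} in $A$ is a connected finite union of convex open sets, independent of $\beta$, whose closure lies in $A$ and which contains the points $s+\frac12c_1e_\infty$ for all $s\in S$. Corridors in $B$ are defined in the same way, with the points $s-\frac12c_1e_\infty$.

\begin{lem}\label{lem:flux}
Let $O_A,O_B$ be corridors. Let $w$ be admissible, independent of time, and zero for $x\in O_A\cup O_B\cup\bigcup_sB_\varrho(s)$. Let $0\le f\le1$ with $\int f\,d\mu=\mu(A)$. Fix $\tau>0$, and put $T=\tau/k$ and $\bar f=T^{-1}\int_0^Tf_t\,dt$. Then there are $c_A,c_B\in[0,1]$ such that, uniformly in $f$ and $w$,
\begin{gather}
\|\Pi\bar f-c_A\|_{L^2(O_A,dx)}+\|\Pi\bar f-c_B\|_{L^2(O_B,dx)}=O(\beta^{-\infty})\,,\label{flat}\\
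\int_A(f_T-f)\,d\mu=-\nu T\,\bigl(c_A-c_B+o(1)\bigr)\,.\label{ohm}
\end{gather}
\end{lem}

\begin{proof}
\emph{Step 1: the density is flat.} This is a local version of the hypoelliptic Poincar\'e inequality of \cite{AAMN}. By (\ref{basic}) and convexity, $\cE(\bar f)\le\mu(A)/(2T)\le C\nu$. Hence
\begin{equation}\label{perp}
\|\bar f^\perp\|^2\le C\alpha^{-2}e^{-\beta v}\,.
\end{equation}
Let $U$ be one of the sets $U_s^\pm$ or one of the convex pieces of a corridor. For $\phi\in C_c^\infty(U;\R^n)$ we use (\ref{basic}) with $\psi=e^{\beta V}y\cdot\phi$. We have
\[
e^{-\beta V}L^*\psi=-y\cdot\nabla_x(y\cdot\phi)-\beta(y\cdot\nabla V)(y\cdot\phi)+\nabla V\cdot\phi-\Gamma y\cdot\phi\,.
\]
This function has velocity average $-\beta^{-1}\nabla\cdot\phi$, and its norm in $L^2(dx\otimes\kappa)$ is at most $C\alpha\|\phi\|_{H^1}$. By (\ref{perp}), and since $V\le v-cM^2/\beta$ on $U$, the norm of $\alpha\bar f^\perp$ in $L^2(U\times\R^n,dx\otimes\kappa)$ is at most $Ce^{-cM^2}$. Therefore
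\[
\Bigl|\int_U\Pi\bar f\;\nabla\cdot\phi\,dx\Bigr|\le C\beta\bigl(e^{-cM^2}+T^{-1}\bigr)\|\phi\|_{H^1}=O(\beta^{-\infty})\|\phi\|_{H^1}\,.
\]
By Bogovski\u{\i}'s theorem \cite[Lemma III.3.1]{Galdi}, every $g\in L^2(U)$ with integral zero is the divergence of some $\phi\in H_0^1(U)$ with $\|\phi\|_{H^1}\le C\|g\|_{L^2}$. The constant depends only on $n$ and on bounds for the diameter and inradius of $U$. So $\Pi\bar f$ is within $O(\beta^{-\infty})$ of its average in $L^2(U,dx)$. The sets in each well are linked by overlaps whose volume is bounded below. This proves (\ref{flat}), together with the same bound on $U_s^+$ with $c_A$ and on $U_s^-$ with $c_B$.

\emph{Step 2: a test function.} We use a Gaussian quasimode for $L^*$, as in \cite{BLM,LRS}. Near $s$, write $z=(x,y)$ and
\[
\zeta=\sqrt{\beta/2}\,(\tilde\ell\cdot x-\lambda e\cdot y)\,,\qquad H_2=\tfrac12(x\cdot Kx+|y|^2)\,.
\]
For $t>0$,
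\begin{equation}\label{schur}
\min_y\bigl(\beta H_2+\tfrac t2\zeta^2\bigr)=\frac\beta2\Bigl(x\cdot Kx+\frac{t(2+\lambda^2)}{2+t\lambda^2}(\ell\cdot x)^2\Bigr)\,.
\end{equation}
With $t=1$, we see that $\beta H_2+\frac12\zeta^2$ is semidefinite. Its kernel is spanned by $z_*=(e,\omega e)/\sqrt{\beta\omega\gamma_e}$, and $\zeta(z_*)=1$. With $t=2$, and $\varrho$ small, we get
\begin{equation}\label{coerc}
\beta\min\{H_2,\,H-v\}\ge c\beta|z|^2-\zeta^2\qquad\text{on }B_\varrho(s)\times\R^n\,.
\end{equation}
Now let $\Theta$ be the distribution function with density proportional to $\varphi(\zeta)\eta(|\zeta|/M)$, and let $\psi$ be the gluing of the functions $\Theta(\zeta)$. Then $w\cdot\nabla_y\psi=0$ everywhere. The definitions of $e$ and $\lambda$ give, on $B_\varrho(s)$,
\begin{equation}\label{quasi}
L^*\Theta(\zeta)=\omega\bigl(\Theta''(\zeta)+\zeta\Theta'(\zeta)\bigr)-\sqrt{\beta/2}\;\lambda\,e\cdot(\nabla V-Kx)\,\Theta'(\zeta)\,.
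\end{equation}
Shrinking $y$ to zero lowers $H$. So by (\ref{coerc}), $\zeta$ has the sign of $\ell\cdot x$ wherever $H<v$. It follows that $\psi=\one_A$ on $\{H<v-4M^2/\beta\}$, and hence $\|\psi-\one_A\|_1=o(\mu(A))=o(\nu T)$. By (\ref{basic}), it remains to show that
\begin{equation}\label{goal}
\la L^*\psi,\bar f\ra=-\nu\,(c_A-c_B)+o(\nu)\,.
\end{equation}

Consider first $x\notin U_0$. For $c_0$ small, the same sign argument shows that $\psi$ is locally constant where $H<v+c_0$. By (\ref{quasi}) and $\lambda\asymp\omega\asymp1/\alpha$,
\[
L^*\psi=-y\cdot G(x)+O\bigl(\alpha^{-1}\sqrt\beta\,(1+|y|^2)\bigr)\,,\qquad G=\sum_s\Theta(\zeta|_{y=0})\nabla\chi_s+\nabla\Bigl(\bigl(1-\sum_s\chi_s\bigr)\chi_0\Bigr)\,.
\]
Both terms have compact support in $x$. The field $G$ is bounded and vanishes on $\{V<v+c_0\}$, and the remainder vanishes on $\{H<v+c_0\}$. Since $\la y\cdot G,\bar f\ra=\la y\cdot G,\bar f^\perp\ra$, (\ref{perp}) shows that this region contributes $o(\nu)$.

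\emph{Step 3: the saddles.} The function (\ref{quasi}) is supported in $\{|\zeta|\le2M\}$. By (\ref{coerc}), the region $|z|>M^2/\sqrt\beta$ contributes $o(\nu)$. On the rest, $d\mu=(1+o(1))\,d\mu_2$, where $\mu_2$ is the measure obtained from $\mu$ by replacing $H$ with $v+H_2$. The discarded region is negligible for $\mu_2$ as well.

The measure $\omega\varphi(\zeta)\,d\mu_2$ on $\R^{2n}$ is invariant under translations along $z_*$. In the coordinates $z=\zeta z_*+z'$, with $\zeta(z')=0$, we thus have
\begin{equation}\label{beam}
\omega\varphi(\zeta)\,d\mu_2=\nu_s\,d\zeta\otimes\mathcal G(dz')\,,
\end{equation}
where $\mathcal G$ is a centred Gaussian probability measure with covariance $O(1/\beta)$. To check the constant $\nu_s$, integrate both sides against $e^{-\zeta^2/2}$, and use (\ref{schur}) with $t=2$ and (\ref{det}).

By (\ref{beam}), the last term of (\ref{quasi}) contributes $O(\nu M^5/\sqrt\beta)=o(\nu)$. In the first term, $\Theta''+\zeta\Theta'=(1+o(1))\varphi(\zeta)\,\partial_\zeta[\eta(|\zeta|/M)]$. So the saddle $s$ contributes
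\[
-\nu_s\Bigl(\int\bar f\,dm^+-\int\bar f\,dm^-\Bigr)+o(\nu)\,,
\]
where $m^\pm$ is the law of $\zeta z_*+z'$ when $z'\sim\mathcal G$ and, independently, $\pm\zeta$ has density $|\eta'(\cdot/M)|/M$ on $[M,2M]$. With $m^\pm$-probability tending to one, $x\in U_s^\pm$ and $|z|\le M^2/\sqrt\beta$. On this set, (\ref{beam}) gives
\[
\frac{dm^\pm}{d\mu}\le Ce^{\beta v-M^2/2}\,,\qquad \frac{dm^\pm}{dz}\le C\beta^n\,.
\]
The first bound and (\ref{perp}) allow us to replace $\bar f$ by $\Pi\bar f$. The second bound and Step 1 then give $\int\bar f\,dm^+=c_A+o(1)$ and $\int\bar f\,dm^-=c_B+o(1)$. This proves (\ref{goal}).
\end{proof}

We next divide each well into $N$ cells. For $N=1$ the cells are $A_1=A$ and $B_1=A^c$. For $N\ge2$ we assume $p>0$ and $n\ge2$. Choose an orthogonal projection ${\rm pr}$ onto a plane such that the points $a$, $b$ and $s\in S$ have distinct images. Take $\varrho$ so small that the closed balls $\bar B_\varrho(s)$ miss the two axes ${\rm pr}^{-1}({\rm pr}\,a)$ and ${\rm pr}^{-1}({\rm pr}\,b)$. Cut a small disc centred at ${\rm pr}\,a$ into $N$ open sectors, and let $A_1,\dots,A_N$ be their preimages. By Laplace's method, the angles can be chosen independently of $\beta$ and of the radius so that $\mu(A_i)\to p/N$. They are at most $\pi$, so the cells are convex. Define $B_1,\dots,B_N$ in the same way at $b$, with $\mu(B_j)\to q/N$.

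We fix the radius of the discs as follows. Removing the axes, which have codimension two, leaves $A$ connected. So the wedge near $a$ with the angles of $A_i$ can be joined to the points $s+\frac12c_1e_\infty$ by finitely many balls whose closures lie in $A$ and miss the axes. We do this for every cell in both wells, and then shrink the discs until the cells miss all these balls and the balls $B_\varrho(s)$. Each cell now has a corridor that contains its part near $a$ or $b$ and meets no other cell.

\begin{lem}\label{lem:pair}
For each pair $(i,j)$ there is a feedback $w=M(x)y$, with $M(x)$ skew-symmetric and $M=0$ if $N=1$, that has the following property. Let $0\le f\le1$ and $\int f\,d\mu=\mu(A)$, and let $u_i,u_j'$ be the $\mu$-averages of $f$ over $A_i,B_j$. Evolution for the time $\tau/(Nk)$ changes these averages to
\begin{equation}\label{pair}
u_i-q(1-e^{-\tau})(u_i-u_j')\,,\qquad u_j'+p(1-e^{-\tau})(u_i-u_j')\,,
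\end{equation}
and leaves all other cell averages unchanged, up to errors $o(1)$ that are uniform in $f$.
\end{lem}

\begin{proof}
Let $N\ge2$. We first freeze the other cells. For each of them choose a smooth function $g$ of ${\rm pr}\,x$, compactly supported in the sector, that is within $1/\beta$ of the indicator of the cell in $L^1(\mu)$. Let $\chi$ be a smooth function of ${\rm pr}\,x$, supported in these cells and equal to $1$ on the supports of all the $g$. Let $J$ be skew-symmetric with $J^\top J={\rm pr}$. Then $w=\Omega\chi(x)Jy$ is admissible for every $\Omega>0$. For $\psi=g-\Omega^{-1}y\cdot J\nabla g$, the two terms of order one in $L^*\psi$ cancel, since $\chi Jy\cdot J\nabla g=y\cdot\nabla g$. Hence
\[
|L^*\psi|\le C_{\alpha,\beta}\,\Omega^{-1}(1+|y|^2+|\nabla V|)\,.
\]
The right-hand side is integrable for large $\beta$, by an integration by parts and $|\nabla^2V|\le C(1+|\nabla V|^2)$. By (\ref{basic}), we can choose $\Omega=\Omega(\alpha,\beta)$ so large that the averages over these cells change by $o(1)$ up to time $\beta/k$.

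Now let $N\ge1$, and apply Lemma~\ref{lem:flux} with the corridors of $A_i$ and $B_j$. For $N=1$, take any corridors containing $a$ and $b$. The position marginals of $\mu$ conditioned on the two cells concentrate at $a$ and $b$, and they have Lebesgue densities $O(\beta^{n/2})$. By (\ref{flat}), $c_A$ and $c_B$ are therefore the time averages of $u_i$ and $u_j'$, up to $o(1)$. Measure time in units of $1/(Nk)$. Then (\ref{ohm}) and conservation of mass give, for each fixed $\tau$,
\[
u_i(\tau)-u_i(0)=-q\int_0^\tau(u_i-u_j')+o(1)\,,\qquad u_j'(\tau)-u_j'(0)=p\int_0^\tau(u_i-u_j')+o(1)\,.
\]
The errors are locally bounded in $\tau$. Gronwall's lemma and dominated convergence yield (\ref{pair}).
\end{proof}

Let $P^0$ be the transition operator of $w=0$ over the time $t_1$. By Lemma~\ref{lem:local} and (\ref{almost}), on functions with mean zero it is within $o(1)$ of the projection onto $\hat\chi$. So for any $Q=P_{0,t}$, the norm of $P^0QP^0$ on these functions is
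\begin{equation}\label{sandwich}
|\la\hat\chi,Q\hat\chi\ra|+o(1)=\frac{|u-p|}{q}+o(1)\,,\qquad u=\frac1{\mu(A)}\int_AQ\one_A\,d\mu\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:kramers}(iii)]
Lemma~\ref{lem:pair} with $N=1$ and $f=\one_A$ gives $u\to p+qe^{-\tau}$ at time $\tau/k$. By (\ref{sandwich}), $kt_1\to0$ and monotonicity, $d_0(\tau/k)\to e^{-\tau}$. Since $d_0$ is submultiplicative, $r(0)\ge(1-o(1))k$, and part (ii) gives the reverse inequality.

By Assumption~\ref{ass}(c), $V\ge V(a)+c$ outside $A_0\cup B_0$, so this region has measure $o(\mu(A))$. Cutting the time axis into intervals of length $\tau/k$, we find
\[
F(0)\ge\frac k\tau\,\bP(X_0\in A_0,\,X_{\tau/k}\in B_0)=\nu\Bigl(\frac{1-e^{-\tau}}\tau+o(1)\Bigr)\,.
\]
Let $\tau\to0$ and use part (i).
\end{proof}

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}

\subsection*{Lower bound}

Suppose that $d_w(t)\le\delta$, where $w$ and $t$ depend on $\beta$. The correlation $\la\hat\chi,P_{0,t}\hat\chi\ra$ is continuous in $t$ and starts at $1$. After decreasing $t$, we may assume that it equals $\delta$. Then (\ref{corr}) gives $\liminf kt\ge1-\delta$, for any $\alpha$. Moreover, the averages of $P_{0,t}\one_A$ over $A$ and $A^c$ tend to
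\begin{equation}\label{aver}
p+q\delta\qquad\text{and}\qquad p(1-\delta)\,.
\end{equation}
Now let $\alpha\to\infty$, so that $\cD(\vartheta)\le(1+o(1))\nu$. We show that $\liminf kt\ge\tau_p(\delta)$. We will apply (\ref{log}) to functions $f$ with two fixed positive values. Then $\log(P_{0,t}f/f)$ is bounded. By (\ref{L1}), we may replace $\vartheta$ by $\one_A$ on the left-hand side of (\ref{log}) at a cost $o(\mu(A))$, and then use Jensen's inequality on $A$ and on $A^c$.

\emph{Case $p=0$.} Take $g=\vartheta$ and $f=\one_A+\epsilon\one_{A^c}$. Dividing by $\mu(A)$, we obtain $\liminf kt\ge-\log(\epsilon+(1-\epsilon)\delta)$. Let $\epsilon\to0$.

\emph{Case $p\ne0,\frac12$.} Take
\[
g=p+(q-p)\vartheta\,,\qquad f=q(q+p\delta)\one_A+p(p+q\delta)\one_{A^c}\,.
\]
The two values of $f$ differ by $q-p$. By (\ref{aver}), the averages of $P_{0,t}f$ over $A$ and $A^c$ tend to $q(p+q\delta)$ and $p(q+p\delta)$. So (\ref{log}) yields
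\[
(pq^2-qp^2)\log\frac{q+p\delta}{p+q\delta}\le(1+o(1))(q-p)^2\,\nu t+o(1)\,.
\]
Since $\nu=(1+o(1))pqk$, division by $pq(q-p)^2$ gives the claim.

\emph{Case $p=\frac12$.} We have $k_{\rm od}\le\cD(\vartheta)/{\rm Var}_\mu(\vartheta)\le(1+o(1))k$. Apply (\ref{cayley}) at the original time $t$.

\subsection*{Upper bound}

Let $\alpha\ge\alpha_0$. For $p=0$ the bound follows from Theorem~\ref{thm:kramers}(iii). So let $p>0$ and $n\ge2$. Fix $0<\delta'<\delta$ and integers $1\ll m\ll N$. We build an exchanger with $m$ stages. For $0\le l\le m$ define the levels
\[
C_l=1-\frac lm(1-\delta')\,,\qquad \bar u_l=p+qC_l\,,\qquad \bar u_l'=p(C_l-\delta')\,.
\]
Then $\bar u_0=1$, $\bar u_m=p+q\delta'$ and $\bar u_m'=0$. The differences $\bar u_l-\bar u_l'$ lie between $p+q\delta'$ and $q+p\delta'$. So for large $m$ the numbers
\[
\tau_l=\log\frac{\bar u_{l-1}-\bar u_l'}{\bar u_l-\bar u_{l-1}'}\,,\qquad 1\le l\le m\,,
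\]
are well defined and positive. The map (\ref{pair}) preserves $pu+qu'$ and multiplies $u-u'$ by $e^{-\tau}$. With $\tau=\tau_l$ it therefore sends $(\bar u_{l-1},\bar u_l')$ to $(\bar u_l,\bar u_{l-1}')$. We call this operation stage $l$. The numerator and denominator in $\tau_l$ differ by $(1-\delta')/m$, so as $m\to\infty$,
\begin{equation}\label{riemann}
\sum_{l=1}^m\tau_l\longrightarrow\int_{\delta'}^1\frac{dC}{p(1+\delta')+(q-p)C}=\tau_p(\delta')\,.
\end{equation}

We evolve $f=\one_A$ through rounds $j=1,\dots,N-m$. In round $j$ we apply, for $l=1,\dots,m$ in turn, stage $l$ to the pair $(A_{j+m-l},B_{j+l-1})$, using the feedback of Lemma~\ref{lem:pair}. The cells of $A$ thus pass through the stages in increasing order, and those of $B$ in decreasing order. The resulting operator $Q$ is $P_{0,t}$ for the admissible feedback that runs these steps in reverse order, and $kt\le\sum_l\tau_l$.

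As $\beta\to\infty$, the cell averages follow the maps (\ref{pair}), starting from $1$ on the cells $A_i$ and $0$ on the cells $B_j$. Compare this with a modified initial state in which the pair that meets in stage $l$ of round one has the values $(\bar u_{l-1},\bar u_l')$, for every $l$. By induction over the rounds, every stage then receives exactly these values, so $A_1,\dots,A_{N-m}$ all end at $\bar u_m$. The maps (\ref{pair}) are contractions for the norm $\frac pN\sum|u_i|+\frac qN\sum|u_j'|$, and the two initial states differ by at most $m/N$ in this norm. Hence the average of $Q\one_A$ over $A$ is $p+q\delta'+O(m/N)+o(1)$.

Finally, we add a period of length $t_1$ with $w=0$ at each end. By (\ref{sandwich}), the resulting feedback satisfies
\[
d_w(t+2t_1)\le\delta'+O(m/N)+o(1)<\delta
\]
for large $N$ and $\beta$. Since $kt_1\to0$, we get $\limsup k\,t_\delta^*\le\sum_l\tau_l$. Let $m\to\infty$, use (\ref{riemann}), and let $\delta'\uparrow\delta$. This completes the proof. \qed

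\end{document}
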